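# THE EXACT PRICE OF NOISY SUMS IN PRIVATE REGRESSION: MEDIAN REGRESSION IS OPTIMAL FOR EVERY NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression on sensitive signals is usually made private by publishing noisy sums over the records, round after round. Noisy gradient descent, noisy Newton steps and perturbed sufficient statistics all work this way. We determine the best accuracy of all such protocols, with the exact constant and for every number of rounds, in high-dimensional regression with Gaussian design, symmetric unimodal noise and a small privacy budget. The summed statistics may be arbitrary functions of a record. The optimum is attained by DP-Sign, a gradient method for median regression, even when the noise is Gaussian. We also determine the optimum over all mechanisms with Gaussian differential privacy, which is attained by a second algorithm, DP-Mid. The ratio of the two optimal sample sizes grows without bound with the signal-to-noise ratio, however many rounds are used.

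***Index Terms*—** Differential Privacy, Median Regression, Round Complexity, Exact Asymptotics

## 1. INTRODUCTION

Sensor data are often both sensitive and contaminated by outliers, which makes private median regression a natural tool. Chen, Cao, Tang and Miao [1] propose three algorithms for it under Gaussian differential privacy (GDP) [2]. In their experiments, noisy gradient descent is less accurate than a method that perturbs the problem only once. This raises two questions. Could a better loss, clipping rule or use of second-order information close such a gap? And what is the best accuracy that any private method can reach?

We answer both in the regime where privacy is the dominant source of error. Call a protocol *additive* if each round publishes a noisy sum of per-record messages and privacy is accounted round by round. Examples are DP-SGD [3], noisy Newton methods [4] and sufficient statistics perturbation [5]. Suppose the signal has norm about $R$ in $d$ dimensions, the noise is $N(0,\sigma^2)$, and the budget is $\mu$. Then the number of records that the best $k$-round additive protocol needs for root mean squared error $\rho<R$ is

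$$n=(1+o(1))\,\frac d\mu\sqrt{2\pi\Big[\sigma^2\big(\rho^{-2}-R^{-2}\big)+k\big((R/\rho)^{2/k}-1\big)\Big]} \tag{1}$$

as $d\to\infty$ and $\mu\to0$. With unlimited rounds the second term becomes $2\log(R/\rho)$. For unrestricted $\mu$-GDP mechanisms it disappears.

Earlier work gives the minimax rate up to logarithmic factors [6] and gradient methods that come close to it [7, 8, 9]. Under approximate privacy, some non-additive estimators avoid any dependence on $R$ [10]. Exact asymptotic errors are known for particular algorithms [11, 12], and [12] finds that aggressive clipping is best within one-pass DP-SGD. Without privacy, [13] finds the optimal error among first-order methods. Lower bounds on interaction in private convex learning treat restricted local algorithms [14] or a single round [15]. To our knowledge, neither exact optimum was known, nor was the necessity of the logarithmic term.

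Several ingredients are borrowed. The role of the median goes back to Hampel's gross-error sensitivity [16]. The lower bounds start from the integration by parts behind the van Trees inequality [17], which has been used for privacy in [18, 19]. The main new step is a regularity lemma, which says that no statistic can profit from small residuals at parameters far from a subspace of bounded dimension. Its greedy proof is in the spirit of weak regularity [20] and statistical query bounds [21]. We combine it with a conditioning device related to pinning [22] and with the vector field from Hardy's inequality.

## 2. BACKGROUND AND DEFINITIONS

**Definition 2.1.** *Two datasets are neighbors if they differ by the replacement of one record. A mechanism is $\mu$-GDP if testing between its output laws on any two neighbors is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.*

**Lemma 2.1** ([2])**.** *Adding $N(0,\Delta^2\mu^{-2}I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\mu$-GDP. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP. Every $f$-divergence between the output laws of a $\mu$-GDP mechanism on neighbors is at most its value for $N(0,1)$ and $N(\mu,1)$.*

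**Definition 2.2** (model)**.** *The signal is $\theta\sim N(0,R^2I_d/d)$. The records are $z_i=(x_i,y_i)$, $i\le n$, where*
$$y_i=\langle x_i,\theta\rangle+\varepsilon_i,\qquad x_i\sim N(0,I_d),\qquad \varepsilon_i\sim f,$$
*and $\theta$, the $x_i$ and the $\varepsilon_i$ are independent. The density $f$ is even, absolutely continuous, and nonincreasing on $[0,\infty)$. The risk of $\hat\theta$ is $E\|\hat\theta-\theta\|^2$.*

Gaussian, Laplace and Cauchy noise are all allowed. Privacy is required on every dataset, whether or not it follows the model. Throughout, $R$ and $f$ are fixed and limits are taken along

$$d\to\infty,\qquad \mu\to0,\qquad n\mu/d\to\kappa\in(0,\infty). \tag{2}$$

Thus $n/d\to\infty$, but arbitrarily slowly.

**Definition 2.3** (additive protocol)**.** *In round $t=1,\dots,k$ an analyst uses the earlier outputs and its own randomness to choose a noise law $\nu_t$ on a Euclidean space of any dimension, and a randomized encoder $M_{ti}$ for each record. With fresh independent randomness, the round publishes*
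$$O_t=\sum_{i=1}^nM_{ti}(z_i)+W_t,\qquad W_t\sim\nu_t .$$
*The estimate is a function of the transcript, which includes the analyst's randomness.*

*Let $\ell_{ti}(z)$ be the density of $M_{ti}(z)+W_t$ with respect to $\nu_t$, and set $\ell_{ti}(\bot)=1$ for a record that sends zero. The protocol has budget $\mu$ if there are numbers $\mu_{ti}$, fixed in advance, such that $\sum_t\mu_{ti}^2\le\mu^2$ for each $i$ and, for every history,*
$$\|\ell_{ti}(z)-\ell_{ti}(z')\|_{L^2(\nu_t)}\le\mu_{ti}\quad\text{for all }z,z',\text{ including }\bot. \tag{3}$$

This budget covers the usual accounting. Let $\nu_t=N(0,I)$, and let a record send $\phi(z)$ with probability $p$ and zero otherwise. The squared norm in (3) is then
$$p^2\big(e^{\|\phi(z)\|^2}+e^{\|\phi(z')\|^2}-2e^{\langle\phi(z),\phi(z')\rangle}\big).$$

- If $p=1$ and $\phi$ has sensitivity $\Delta$, subtract a constant so that $\phi$ vanishes somewhere. The expression is at most $\Delta^2(1+O(\Delta^2))$. So any composition of Gaussian mechanisms on sums with $\sum_t\mu_t^2\le\mu^2$ has budget $(1+o(1))\mu$.
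- If $\|\phi\|\le b$, it is at most $4p^2(e^{b^2}-1)$. This is the central limit accounting of subsampled DP-SGD [23], with the parameter doubled for replacement.

**Definition 2.4** (limiting precisions)**.** *Let $f_v=f*N(0,v)$, $h(v)=f_v(0)$ and $J(\tau)=h(1/\tau)^2$. For a schedule $\kappa_1,\dots,\kappa_k\ge0$ with $\sum_t\kappa_t^2=\kappa^2$, put*
$$\tau_0=R^{-2},\qquad \tau_t=\tau_{t-1}+\kappa_t^2J(\tau_{t-1}). \tag{4}$$
*Let $T_k$ be the maximum of $\tau_k$ over schedules. Define $T_\infty$ and $T_*$ by*
$$\int_{R^{-2}}^{T_\infty}\frac{d\tau}{J(\tau)}=\kappa^2,\qquad T_*=R^{-2}+\kappa^2f(0)^2 .$$

Lemma 7.1 shows that $T_k\uparrow T_\infty<T_*$.

## 3. ALGORITHMS

We give two algorithms, each followed by its guarantees and a matching lower bound. Proofs are in the appendix. Write $r_i(\beta)=y_i-\langle x_i,\beta\rangle$ and $\bar x_i=\sqrt d\,x_i/\|x_i\|$, with $\bar x_i=0$ if $x_i=0$.

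### 3.1. Algorithm 1: DP-Sign

DP-Sign is noisy gradient descent for median regression, with step sizes taken from (4).

**Algorithm 1: DP-Sign**

```
Input: data, μ, a schedule κ_1,…,κ_k (rounds with κ_t = 0 are skipped)
m_0 = 0
for t = 1,…,k do
    μ_t = μ κ_t / κ;  draw Z_t ~ N(0, I_d)
    g_t = (1/n) [ Σ_i x̄_i sign(r_i(m_{t-1})) + (2√d / μ_t) Z_t ]
    m_t = m_{t-1} + [ κ_t² h(1/τ_{t-1}) / (2τ_t) ] g_t
end for
return m_k
```

**Theorem 3.1.** *DP-Sign is $\mu$-GDP and is an additive protocol with budget $(1+o(1))\mu$. For fixed $k$ and a fixed schedule, its risk tends to $1/\tau_k$.*

Our main result is that no other choice of statistics does better.

**Theorem 3.2.** *Under (2), every sequence of additive protocols with budget $\mu$ and $k$ rounds satisfies*
$$\liminf E\|\hat\theta-\theta\|^2\ge1/T_k .$$
*If the number of rounds may grow arbitrarily with $d$, the same holds with $T_\infty$ in place of $T_k$.*

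The encoders need no smoothness or computability, and every record may be reused in every round.

### 3.2. Algorithm 2: DP-Mid

To do better, an estimator must evaluate residuals close to $\theta$ without publishing where that is. DP-Mid does so through a separate hidden optimization for each coordinate.

Fix $\gamma>0$ and let $\psi(r)=\max(-1,\min(1,r/\gamma))$, the derivative of the smoothed absolute loss used in [1]. Put
$$\lambda=\frac{P(|\varepsilon|<\gamma)}\gamma,\qquad \alpha=\max\Big(\frac dn,\frac1d\Big),\qquad \xi=\alpha^{1/8},$$
$$G(\beta)=\frac1n\sum_i\bar x_i\,\psi(r_i(\beta)),\qquad Q(\beta)=\frac1n\sum_i\psi(r_i(\beta))^2,$$
$$S_j(t)=\frac12\Big[\sup_{\beta:\,\beta_j=t}\big(G_j(\beta)-\xi Q(\beta)\big)+\inf_{\beta:\,\beta_j=t}\big(G_j(\beta)+\xi Q(\beta)\big)\Big].$$
The penalty keeps both optimizations near $\theta$. Averaging the two cancels their selection bias.

**Algorithm 2: DP-Mid**

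```
Input: data, μ, γ
θ̃ = (S_1(0),…,S_d(0)) / λ
draw Z ~ N(0, I_d);  Y = θ̃ + [ (2+ξ)√d / (nλμ) ] Z
τ = κ²λ² / 4
return the projection of τY / (R⁻² + τ) onto the ball of radius 2R
```

**Theorem 3.3.** *DP-Mid is $\mu$-GDP. For fixed $\gamma$, its risk tends to $(R^{-2}+\kappa^2\lambda^2/4)^{-1}$. Hence its risk tends to $1/T_*$ if $\gamma\to0$ slowly enough.*

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n$, $d\ge3$ and $\mu\le1$, every $\mu$-GDP estimator satisfies*
$$E\|\hat\theta-\theta\|^2\ge\frac{(1-2/d)^2}{R^{-2}+(1+C\mu)(n\mu/d)^2f(0)^2}.$$
*Under (2), the right side tends to $1/T_*$.*

## 4. COMPARISON RESULTS

Because the risks are exact, the methods can be compared by calculation instead of simulation.

**Gaussian noise.** Here $J(\tau)=\tau/(2\pi(1+\sigma^2\tau))$, so (4) becomes
$$\frac{\kappa_t^2}{2\pi}=\sigma^2(\tau_t-\tau_{t-1})+\frac{\tau_t}{\tau_{t-1}}-1 .$$
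Sum over $t$ with $\tau_k=\rho^{-2}$. By the arithmetic–geometric mean inequality, the total is smallest when the $\tau_t$ form a geometric sequence. This proves (1). The formulas for $T_\infty$ and $T_*$ give the two variants stated after it.

**Table 1.** Optimal value of $n\mu/d$ for $\rho=\sigma$, computed from (1).

| Class of methods | $R/\sigma=10$ | $R/\sigma=100$ |
|---|---|---|
| Additive, 1 round | 25.07 | 250.66 |
| Additive, 2 rounds | 10.92 | 35.36 |
| Additive, 4 rounds | 7.78 | 15.25 |
| Additive, unlimited rounds | 5.93 | 8.01 |
| All $\mu$-GDP mechanisms | 2.49 | 2.51 |

**The value of a round.** At $\rho=\sigma$ and fixed $k$, the optimal $n\mu/d$ grows like $\sqrt{2\pi k}\,(R/\sigma)^{1/k}$. So for every $k$, one more round saves an unbounded factor as $R/\sigma\to\infty$.

**The price of additivity.** With unlimited rounds, the optimal $n\mu/d$ still grows like $\sqrt{4\pi\log(R/\sigma)}$. For unrestricted mechanisms it stays below $\sqrt{2\pi}$. No choice of loss, clipping rule or noisy second-order statistic removes this gap.

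## 5. CONCLUSION

When privacy dominates the error, the gradient of median regression is an optimal statistic to aggregate for every number of rounds. Aggregation itself has an exact price, which a non-additive version of median regression avoids.

The results assume Gaussian design and $\mu\to0$. Theorem 3.2 also assumes budgets fixed in advance and charged round by round, so it does not cover hidden-state or data-dependent accounting. We do not know the exact optimum for constant $\mu$, or whether $T_*$ can be attained in polynomial time, since DP-Mid solves nonconvex problems.

## 6. REFERENCES

[1] E Chen, Y. Cao, Y. Tang, and Y. Miao, "Protecting privacy in signal processing: Algorithms and comparison for median regression," manuscript.

[2] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[3] M. Abadi et al., "Deep learning with differential privacy," in *CCS*, 2016.

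[4] M. Avella-Medina, C. Bradshaw, and P.-L. Loh, "Differentially private inference via noisy optimization," *Ann. Statist.*, vol. 51, 2023.

[5] Y.-X. Wang, "Revisiting differentially private linear regression," in *UAI*, 2018.

[6] T. T. Cai, Y. Wang, and L. Zhang, "The cost of privacy," *Ann. Statist.*, vol. 49, 2021.

[7] P. Varshney, A. Thakurta, and P. Jain, "(Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping," in *COLT*, 2022.

[8] G. Brown, K. Dvijotham, G. Evans, D. Liu, A. Smith, and A. Thakurta, "Private gradient descent for linear regression," in *ICML*, 2024.

[9] J. Chang, L. Yang, M. Zha, and W.-X. Zhou, "Adapting to noise tails in private linear regression," arXiv:2603.07505, 2026.

[10] G. Brown et al., "Insufficient statistics perturbation: Stable estimators for private least squares," in *COLT*, 2024.

[11] C. Dwork, P. Tankala, and L. Zhang, "Differentially private learning beyond the classical dimensionality regime," preprint, 2024.

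[12] S. Bombari, I. Seroussi, and M. Mondelli, "Better rates for private linear regression in the proportional regime via aggressive clipping," preprint, 2025.

[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *COLT*, 2020.

[14] A. Smith, A. Thakurta, and J. Upadhyay, "Is interaction necessary for distributed private learning?" in *IEEE S&P*, 2017.

[15] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *STOC*, 2020.

[16] F. R. Hampel, "The influence curve and its role in robust estimation," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality," *Bernoulli*, vol. 1, 1995.

[18] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

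[19] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," preprint, 2024.

[20] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[21] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[22] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[23] Z. Bu, J. Dong, Q. Long, and W. J. Su, "Deep learning with Gaussian differential privacy," *Harvard Data Sci. Rev.*, vol. 2, 2020.

[24] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

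[25] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

## 7. APPENDIX

### 7.1. Common tools

**Lemma 7.1.** *(a) $\int|f_v'|=2h(v)$. The function $h$ is positive, decreasing and uniformly continuous, with $h(0)=f(0)$. (b) $J$ is increasing and concave. (c) $T_k\uparrow T_\infty<T_*$.*

*Proof.* The density $f$ is a mixture of uniform densities on intervals $[-A,A]$. Hence $f_v$ is even and nonincreasing on $[0,\infty)$, and
$$h(1/\tau)=E\sqrt{g_A(\tau)},\qquad g_A(\tau)=\operatorname{erf}\big(A\sqrt{\tau/2}\big)^2/(4A^2).$$
This gives (a).

The classical identity
$$\operatorname{erf}(\sqrt u)^2=1-\frac4\pi\int_0^1\frac{e^{-u(1+t^2)}}{1+t^2}\,dt$$
shows that each $g_A$ is concave. With $A'$ an independent copy of $A$, we have $J=E\sqrt{g_Ag_{A'}}$. A geometric mean of nonnegative concave functions is concave, which gives (b).

Since $J$ is increasing, $\int_{\tau_{t-1}}^{\tau_t}d\tau/J\le\kappa_t^2$, so $T_k\le T_\infty$. With equal $\kappa_t$, (4) is Euler's scheme for $\tau'=J(\tau)$, so $T_k\to T_\infty$. The sequence is monotone because schedules may contain zeros. Finally, $J<f(0)^2$ gives $T_\infty<T_*$. □

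**Lemma 7.2.** *Let $E_\theta$ denote expectation over a fresh record given $\theta$. Put $H_j(\beta)=n^{-1}\sum_i\bar x_{ij}x_{ij}\psi'(r_i(\beta))$. Under (2), uniformly in $\beta$ and $j$:*

1. *$\|G(\beta)-E_\theta[x\,\psi(r(\beta))]\|=O_P(\alpha^{1/4})$, and the same holds with $\operatorname{sign}$ in place of $\psi$;*
2. *$Q(\beta)-E_\theta[\psi(r(\beta))^2]=o_P(1)$;*
3. *$H_j(\beta)-E_\theta[x_j^2\psi'(r(\beta))]=o_P(1)$.*

*Proof.* The design matrix satisfies $\|X\|_{\rm op}=O_P(\sqrt n)$. By Chebyshev's inequality and a union bound, $\max_jn^{-1}\sum_ix_{ij}^4\le4$ with probability $1-O(d/n)$. Also $n^{-1}\sum_i(\sqrt d/\|x_i\|-1)^2=O_P(1/d)$. By Cauchy–Schwarz, replacing $\bar x_i$ by $x_i$ therefore costs $O_P(d^{-1/2})$.

For a unit vector $u$, clip $\langle u,x\rangle$ to $[-K,K]$. Uniformly, this costs $O_P(1/K)$ in part 1 and $O_P(1/K^2)$ in part 3.

The resulting function classes, and the class in part 2, are bounded. Their subgraphs are defined by a bounded number of polynomial inequalities of bounded degree in $(u,\beta)$, so they have VC dimension $O(d)$ [24]. The expected uniform deviation of such a class is at most a constant times its sup norm times $\sqrt{d/n}$ [25]. Take $K=\alpha^{-1/4}$ in part 1, and let $K\to\infty$ slowly in part 3. □

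Let $s=-f'/f$, so that $E|s(\varepsilon)|=2f(0)$.

**Lemma 7.3.** *Let $O$ be the output of any mechanism. Let $V(\theta,O)\in\mathbb R^d$ be bounded and continuously differentiable in $\theta$, with bounded derivative. Then*
$$-E\operatorname{div}_\theta V=\sum_iE\big[\langle V,x_i\rangle s(\varepsilon_i)\big]-\frac d{R^2}E\langle V,\theta\rangle. \tag{5}$$

*Proof.* The joint law depends on $\theta$ only through $e^{-d\|\theta\|^2/(2R^2)}\prod_if(y_i-\langle x_i,\theta\rangle)$. Integrate by parts in $\theta$. □

Call a measurable map $\Phi$ from records to a separable Hilbert space $\mathcal H$ *normalized* if $\|\Phi(z)\|\le1$ and $\|\Phi(z)-\Phi(z')\|\le1$ for all $z,z'$. For a kernel $q(x,y)$ write
$$[q]=E_x\int q(x,y)\;x\otimes\Phi(x,y)\,dy\ \in\ \mathbb R^d\otimes\mathcal H,$$
with the Hilbert–Schmidt norm. Put
$$B_\Phi(\theta)=E_\theta[s(\varepsilon)\,x\otimes\Phi(z)]=[-f'(y-\langle x,\theta\rangle)].$$

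**Lemma 7.4.** *For normalized $\Phi$, we have $\|[q]\|^2\le E_x(\int|q|\,dy)^2$. If $\int q\,dy=0$ for every $x$, the right side may be divided by 4. In particular, $\|B_\Phi(\theta)\|\le f(0)$.*

*Proof.* The coordinates of $x$ are orthonormal, so Bessel's inequality gives $\|[q]\|^2\le E_x\|\int q\,\Phi\,dy\|^2$. If $q$ integrates to zero, the inner integral is $\frac12\int|q|\,dy$ times a difference of two averages of $\Phi$. □

### 7.2. Details of DP-Sign

**Proof of Theorem 3.1**

*Proof.* Each sum has sensitivity at most $2\sqrt d$, and $\sum_t\mu_t^2=\mu^2$. Lemma 2.1 and the discussion after Definition 2.3 give the first two claims.

Let $e_t=\theta-m_t$. Gaussian integration by parts gives
$$E[x\operatorname{sign}(\varepsilon+\langle x,e\rangle)]=2h(\|e\|^2)\,e.$$
By Lemma 7.2, $g_t$ is the sum of $2h(\|e_{t-1}\|^2)e_{t-1}$, a vector of norm $o_P(1)$, and the added noise. The squared norm of that noise tends to $4/\kappa_t^2$, and its inner product with $e_{t-1}$ tends to zero.

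We have $\|e_0\|^2\to1/\tau_0$ in probability. If $\|e_{t-1}\|^2\to1/\tau_{t-1}$, then
$$\|e_t\|^2\to\frac1{\tau_{t-1}}\Big(1-\frac{\kappa_t^2J(\tau_{t-1})}{\tau_t}\Big)^2+\frac{\kappa_t^2J(\tau_{t-1})}{\tau_t^2}=\frac1{\tau_t}.$$
The norms of $\theta$ and of the $g_t$ have bounded fourth moments, by Cauchy–Schwarz as in Lemma 7.2. So the risk converges as well. □

The bound $f(0)$ in Lemma 7.4 is what a statistic could achieve if it knew $\theta$. The next lemma shows that not knowing $\theta$ acts like extra Gaussian noise, in all directions but one. Write $\Pi_U$ for the projection onto $U$, and $\Pi_w^\perp$ for the projection onto $w^\perp$.

**Lemma 7.5** (regularity)**.** *For each $\eta>0$ there is $N=N(f,R,\eta)$ with the following property. For every $d$, every normalized $\Phi$ and every subspace $U\subset\mathbb R^d$, there is $U'\supset U$ with $\dim U'\le\dim U+N$ such that*
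$$\|\Pi_{w'}^\perp B_\Phi(\theta)\|\le h(\|w'\|^2)+\eta\quad\text{whenever }\|\theta\|\le2R,\qquad w'=\theta-\Pi_{U'}\theta .$$

*Proof.* Start with $U_0=U$. If $U_{j-1}$ fails, choose a violating $\theta_j$ and let $U_j=U_{j-1}+\mathbb R\theta_j$. Put $w_j=\theta_j-\Pi_{U_{j-1}}\theta_j$, which is nonzero by Lemma 7.4. We bound the number of steps.

Let $\mathcal F_j$ be generated by $\Pi_{U_j}x$, and let $q_j=-f'(y-\langle x,\theta_j\rangle)$. For fixed $y$,
$$E[q_j\mid\mathcal F_{j-1}]=-f'_{\|w_j\|^2}\big(y-\langle x,\theta_j-w_j\rangle\big).$$
By Lemmas 7.1 and 7.4, this kernel contributes at most $h(\|w_j\|^2)$. Hence
$$\big\|\Pi_{w_j}^\perp\big[q_j-E[q_j\mid\mathcal F_{j-1}]\big]\big\|>\eta .$$

Choose a bounded $g$, supported in some $[-Y_0,Y_0]$, with $\|g+f'\|_1\le\eta/6$. Put
$$D_j=g(y-\langle x,\theta_j\rangle)-E\big[g(y-\langle x,\theta_j\rangle)\mid\mathcal F_{j-1}\big].$$
By Lemma 7.4, replacing the centered kernel by $D_j$ costs at most $\eta/3$. Restricting it to $|y|\le Y$ costs at most $2\|g\|_1P(2R|Z|>Y-Y_0)^{1/2}$, where $Z\sim N(0,1)$. Choose $Y$ so that this is also at most $\eta/3$. Then
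$$\big\|\Pi_{w_j}^\perp[D_j1_{|y|\le Y}]\big\|\ge\eta/3. \tag{6}$$

Fix $y$ and vectors $u_j\perp w_j$. Write $u_j=u_j'+u_j''$ with $u_j'\in U_{j-1}$ and $u_j''\perp U_j$. The variables $D_j\langle u_j',x\rangle$ are martingale differences, so they are orthogonal. The variables $D_j\langle u_j'',x\rangle$ are orthogonal too: for $j<l$, conditioning on $\mathcal F_l$ gives
$$E\big[D_jD_l\langle u_j'',x\rangle\langle u_l'',x\rangle\big]=\langle u_j'',u_l''\rangle\,E[D_jD_l]=0 .$$
Since $|D_j|\le2\|g\|_\infty$,
$$E\Big(\sum_jD_j\langle u_j,x\rangle\Big)^2\le8\|g\|_\infty^2\sum_j\|u_j\|^2 .$$

Apply the adjoint of the map $(u_j)\mapsto\sum_jD_j\langle u_j,x\rangle$ to each coordinate of $\Phi(\cdot,y)$ in an orthonormal basis of $\mathcal H$. Summing over coordinates gives
$$\sum_j\big\|E_x\big[D_j\,\Pi_{w_j}^\perp x\otimes\Phi(x,y)\big]\big\|^2\le8\|g\|_\infty^2 .$$
By Cauchy–Schwarz in $y$, the squares of the left sides of (6) sum to at most $32Y^2\|g\|_\infty^2$. So there are at most $288Y^2\|g\|_\infty^2/\eta^2$ steps. □

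**Lemma 7.6.** *For each $\eta>0$ there is $\zeta=\zeta(f,R,\eta)\in(0,\eta]$ with the following property. Let $\Phi$ be normalized, $U$ a subspace, and $\theta$ any random vector. If $w=\theta-\Pi_U\theta$ satisfies $\|E\,ww^{\rm T}\|_{\rm op}\le\zeta$, then*
$$E\|\Pi_w^\perp B_\Phi(\theta)\|^2\le E\,h(\|w\|^2)^2+\eta+f(0)^2P(\|\theta\|>2R).$$

*Proof.* The excess $\|\Pi_w^\perp B_\Phi\|^2-h(\|w\|^2)^2$ never exceeds $f(0)^2$. It is at most $\eta/2$ when $\|w\|\le a_0$, for a small $a_0>0$.

Apply Lemma 7.5 with tolerance $\eta_1$. Suppose that $\|\theta\|\le2R$, $\|w\|>a_0$ and $\|w-w'\|\le\delta<a_0$. Then $\|\Pi_w^\perp-\Pi_{w'}^\perp\|_{\rm op}\le\delta/a_0$, so
$$\|\Pi_w^\perp B_\Phi\|\le h(\|w'\|^2)+\eta_1+f(0)\delta/a_0 .$$
The function $a\mapsto h(a^2)$ is uniformly continuous. So for small $\eta_1$ and $\delta$ the excess is again at most $\eta/2$.

Finally, $w-w'$ is the projection of $w$ onto a fixed space of dimension at most $N$. Thus $P(\|w-w'\|>\delta)\le N\zeta/\delta^2$, and it suffices to take $\zeta$ small. □

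**Proof of Theorem 3.2**

*Proof.* Fix small $v,\eta>0$, and take $\zeta$ from Lemma 7.6. The error terms below may depend on $f,R,\kappa,v,\eta$. They are uniform in the protocol, the round and the record.

*Step 1: remove the directions that the analyst has learned.* Let $\mathcal G_t$ be generated by the analyst's randomness and $O_1,\dots,O_t$. Set $U_{-1}=\{0\}$, and write $w_t=\theta-\Pi_{U_t}\theta$. Obtain $U_t$ from $U_{t-1}$ by adding the eigenspaces of $E[w_{t-1}w_{t-1}^{\rm T}\mid\mathcal G_t]$ whose eigenvalues exceed $\zeta$. Then $U_t$ is $\mathcal G_t$-measurable, and
$$\big\|E[w_tw_t^{\rm T}\mid\mathcal G_t]\big\|_{\rm op}\le\zeta,\qquad \zeta\,E\dim U_k\le E\|\Pi_{U_k}\theta\|^2\le R^2. \tag{7}$$
The second bound holds because the added spaces are mutually orthogonal. It does not depend on $k$.

Put $a_t=(\|w_t\|^2+v)^{-1}$ and $u_t=Ea_t$. Then $a_t$ is nondecreasing in $t$, and $(R^2+v)^{-1}\le u_t\le1/v$. By (7) and Jensen's inequality,
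$$E\|\hat\theta-\theta\|^2\ge E\big\|w_k-E[w_k\mid\mathcal G_k]\big\|^2\ge E\|w_k\|^2-\zeta\ge\frac1{u_k}-v-\zeta. \tag{8}$$

*Step 2: integrate by parts.* Fix $t$ and let $V=-a_tw_t$. Then
$$\|V\|^2\le a_t,\qquad|\langle V,\theta\rangle|\le1,\qquad-\operatorname{div}_\theta V\ge(d-\dim U_t-2)\,a_t .$$
By (5) and (7),
$$d\,u_t-O(1)\le\sum_iE\big[\langle V,x_i\rangle s(\varepsilon_i)\big]-\frac d{R^2}E\langle V,\theta\rangle. \tag{9}$$

*Step 3: silence one record.* Let $E_i$ refer to the experiment in which record $i$ always sends zero. There, $z_i$ is independent of everything else given $\theta$.

Put $\Phi_{ji}(z)=\ell_{ji}(z)-1$, a mean-zero element of $L^2(\nu_j)$. The map $\Phi_{ji}$ is determined by $\mathcal G_{j-1}$, and by (3) it is $\mu_{ji}$ times a normalized map. For any integrable function $F$ of $\theta$, $z_i$ and the transcript through round $t$,
$$EF=E_i[L_tF],\qquad L_t=\prod_{j\le t}\big(1+\Phi_{ji}(z_i)(W_j)\big).$$
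Conditionally on $\theta$ and the data, $L_t$ is a martingale with second moment at most $e^{\mu^2}$. Therefore
$$|EF-E_iF|=O(\mu)\|F\|_\infty. \tag{10}$$
Moreover,
$$L_t=1+\sum_{j\le t}\Phi_{ji}(z_i)(W_j)+\sum_{j\le t}(L_{j-1}-1)\,\Phi_{ji}(z_i)(W_j),$$
and the last sum has conditional second moment at most $\mu^2(e^{\mu^2}-1)$.

Multiply this expansion by $\langle V,x_i\rangle s(\varepsilon_i)$ and take $E_i$. The constant term contributes zero. The last sum contributes $O(\mu^2)$, by Cauchy–Schwarz given $\varepsilon_i$ and $E|s(\varepsilon_i)|<\infty$. Integrating out $z_i$ in the middle term gives
$$E\big[\langle V,x_i\rangle s(\varepsilon_i)\big]=E_i\Big\langle V,\sum_{j\le t}B_{ji}(W_j)\Big\rangle+O(\mu^2). \tag{11}$$
Here $B_{ji}=B_{\Phi_{ji}}(\theta)$ is read as an $\mathbb R^d$-valued function of $W_j$. Given $\theta$ and the past, $B_{ji}(W_j)$ has mean zero and second moment $\|B_{ji}\|^2$. The errors in (11) sum over $i$ to $O(n\mu^2)=o(d)$.

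*Step 4: cancel the exceptional direction.* Write
$$B_{ji}=B_{ji}'+w_{j-1}\otimes b_{ji},\qquad b_{ji}=a_{j-1}B_{ji}^{\rm T}w_{j-1}.$$
For $j\le t$, Lemma 7.4 gives
$$\|b_{ji}\|^2\le\mu_{ji}^2f(0)^2a_t,\qquad\|B_{ji}'\|^2\le\|\Pi_{w_{j-1}}^\perp B_{ji}\|^2+\mu_{ji}^2f(0)^2\,va_t .$$
Since $U_{j-1}\subset U_t$, we have $\langle V,w_{j-1}\rangle=-1+va_t$ for every $j\le t$. The sum $\sum_jb_{ji}(W_j)$ is a mean-zero martingale, so the constant $-1$ contributes nothing. Using Cauchy–Schwarz, $(va_t)^2\le va_t$ and (10),
$$E_i\Big\langle V,\sum_{j\le t}w_{j-1}b_{ji}(W_j)\Big\rangle=E_i\Big[va_t\sum_{j\le t}b_{ji}(W_j)\Big]\le\sqrt v\,\mu f(0)\,(u_t+o(1)). \tag{12}$$

*Step 5: bound the remaining directions.* Let $\omega(v)=\sup_{a\ge0}\big(h(a)^2-h(a+v)^2\big)$, which tends to zero with $v$. By concavity of $J$,
$$E\,h(\|w_{j-1}\|^2)^2\le EJ(a_{j-1})+\omega(v)\le J(u_{j-1})+\omega(v).$$
By (7), Lemma 7.6 applies conditionally on $\mathcal G_{j-1}$. Together with (10), it gives
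$$E_i\|B_{ji}'\|^2\le\mu_{ji}^2\big(J(u_{j-1})+\eta+\omega(v)+f(0)^2vu_t+o(1)\big). \tag{13}$$
The martingale $N_i=\sum_{j\le t}B_{ji}'(W_j)$ has mean zero given $\theta$. Hence
$$E_i\Big\langle V,\,nN_i-\frac d{R^2}\theta\Big\rangle\le(E_ia_t)^{1/2}\Big(\frac{d^2}{R^2}+n^2\sum_{j\le t}E_i\|B_{ji}'\|^2\Big)^{1/2}. \tag{14}$$

*Step 6: close the recursion.* Put $\tilde\kappa_j^2=nd^{-2}\sum_i\mu_{ji}^2$, so that $\sum_j\tilde\kappa_j^2\le\kappa^2+o(1)$. Put $c=\kappa f(0)\sqrt v$, which we may assume is below $1/4$, and
$$A_t=R^{-2}+\sum_{j\le t}\tilde\kappa_j^2J(u_{j-1})+\kappa^2(\eta+\omega(v)).$$
In (9), use (10) to replace $E\langle V,\theta\rangle$ by the average over $i$ of $E_i\langle V,\theta\rangle$. Insert (11)–(14), average over $i$ using concavity of the square root, and divide by $d$. This gives
$$u_t\le\sqrt{u_t\,(A_t+c^2u_t)}+c\,u_t+o(1),$$
and so $(1-2c)u_t\le A_t+o(1)$.

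Since $J\le f(0)^2$, the quantity $A_t$ stays bounded as $v,\eta\to0$. Thus, given $\delta>0$, we can choose $v,\eta\le\delta$ so that for all large $d$,
$$u_t\le R^{-2}+\delta+\sum_{j\le t}\tilde\kappa_j^2J(u_{j-1})\qquad(0\le t\le k).$$
As $J$ is increasing, induction bounds $u_t$ by the solution of (4) with schedule $\tilde\kappa$, started from $R^{-2}+\delta$. So $u_k$ is at most the value of $T_k$ with $R^{-2}$ and $\kappa^2$ each increased by $\delta$. It is therefore also at most the corresponding value of $T_\infty$. Both values are continuous in $\delta$. Apply (8) and let $\delta\to0$. □

### 7.3. Details of DP-Mid

**Proof of Theorem 3.3**

*Proof. Privacy.* Replace a record $(x,y)$ by $(x',y')$. For every $\beta$, the value of $G_j\pm\xi Q$ changes by at most $(|\bar x_j|+|\bar x_j'|+\xi)/n$. The same is then true of $S_j(0)$. So $\tilde\theta$ has $\ell_2$ sensitivity at most $(2+\xi)\sqrt d/(n\lambda)$, and Lemma 2.1 applies.

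*The statistic at the true coordinate.* On the slice $\beta_j=\theta_j$, the residuals do not involve the $j$-th column of the design. Condition on $\theta$, the $\varepsilon_i$, the other columns and the $|x_{ij}|$. Then $S_j(\theta_j)$ is a function of $n$ independent uniform signs.

Reversing all the signs negates $G_j$ and fixes $Q$, so it negates $S_j(\theta_j)$. The conditional mean is therefore zero. Reversing one sign changes $S_j(\theta_j)$ by at most $2|\bar x_{ij}|/n$. The Efron–Stein inequality gives
$$E\sum_jS_j(\theta_j)^2\le n^{-2}E\sum_{i,j}\bar x_{ij}^2=d/n\to0. \tag{15}$$

*Localization.* Fix $b>0$. Let $\mathbf e_j$ be the $j$-th unit vector, let $\theta^{(j)}=\theta-\theta_j\mathbf e_j$, and put
$$\mathcal N_j=\{\beta:\beta_j=0,\ \|\beta-\theta^{(j)}\|\le b\}.$$
We have $\max_j|\theta_j|=O_P(\sqrt{\log d/d})$. Gaussian integration by parts gives $|E_\theta[x_j\psi(r(\beta))]|\le2f(0)|\theta_j-\beta_j|$. By Lemma 7.2, $G_j=o_P(\xi)$ uniformly in $j$ and on the two slices $\beta_j\in\{0,\theta_j\}$.

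Next, $E_\theta[\psi(r(\beta))^2]=\bar Q(\|\theta-\beta\|)$, where $\bar Q(a)=E\psi(\varepsilon+aZ)^2$ and $Z\sim N(0,1)$. The function $\bar Q$ is continuous and strictly increasing. Indeed, $u\mapsto E[1-\psi(\varepsilon+u)^2]$ is a convolution of even unimodal functions, so it is even and unimodal, and it is not constant.

By Lemma 7.2, for $t\in\{0,\theta_j\}$ and $\beta\notin\mathcal N_j$ with $\beta_j=0$,
$$Q(\beta+t\mathbf e_j)-Q(\theta^{(j)}+t\mathbf e_j)\ge\bar Q(b)-\bar Q(0)-o_P(1)$$
uniformly. So, with probability tending to one, for all $j$ and both values of $t$, the supremum and infimum in $S_j(t)$ may be restricted to $\mathcal N_j+t\mathbf e_j$.

*Moving between the slices.* For $\beta\in\mathcal N_j$,
$$G_j(\beta)-G_j(\beta+\theta_j\mathbf e_j)=\int_0^{\theta_j}H_j(\beta+t\mathbf e_j)\,dt .$$
The function $u\mapsto P(|\varepsilon+u|<\gamma)$ is Lipschitz. By Lemma 7.2, the integrand is therefore within $Cb+o_P(1)$ of $\lambda$, uniformly, with $C=C(f,\gamma)$. Also
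$$\xi\,|Q(\beta)-Q(\beta+\theta_j\mathbf e_j)|\le\frac{2\xi|\theta_j|}{\gamma n}\sum_i|x_{ij}|=o_P(1)\,|\theta_j| .$$
Hence, uniformly in $j$,
$$|S_j(0)-S_j(\theta_j)-\lambda\theta_j|\le(Cb+o_P(1))\,|\theta_j| .$$
Since $b$ is arbitrary, (15) gives $\|\tilde\theta-\theta\|\to0$ in probability.

*Risk.* The added noise has squared norm tending to $4/(\kappa^2\lambda^2)=1/\tau$, and it is asymptotically orthogonal to $\theta$. After shrinkage, the squared error tends in probability to $(R^{-2}+\tau)^{-1}$. The final projection is inactive with probability tending to one, and it ensures uniform integrability. Finally, $\lambda\to2f(0)$ as $\gamma\to0$. □

**Proof of Theorem 3.4**

*Proof.* The output laws of a GDP mechanism are mutually absolutely continuous. Let $p_D$ be the output density on the dataset $D$. Fix $D$ and $i$, and let $D^z$ be $D$ with record $i$ replaced by $z$. Put $\Phi(z)=p_{D^z}/p_D-1\in L^2(p_D)$.

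We first bound the diameter of $\Phi$. For records $z,z'$, let $p=p_{D^z}$ and $p'=p_{D^{z'}}$. The three datasets are pairwise neighbors, and
$$\begin{aligned}\|\Phi(z)-\Phi(z')\|^2&=E_{p'}\big[(p/p'-1)^2\,p'/p_D\big]\\&\le E_{p'}(p/p'-1)^2+\big(E_{p'}(p/p'-1)^4\big)^{1/2}\big(E_{p'}(p'/p_D-1)^2\big)^{1/2}.\end{aligned}$$
By Lemma 2.1, the first expectation on the last line is at most $e^{\mu^2}-1$, and the second is $O(\mu^4)$. The third is at most $E_{p_D}(p'/p_D)^3-1\le e^{3\mu^2}-1$. So the squared diameter is at most $\mu^2(1+C\mu)$. Since $\Phi(z_i)=0$, the same bound holds for $\|\Phi\|^2$.

Let $N_i=B_\Phi(\theta)(O)$, where $O$ is the output on $D$. By Lemma 7.4,
$$E[N_i\mid\theta,D]=0,\qquad E\|N_i\|^2\le f(0)^2\mu^2(1+C\mu).$$
Replacing $z_i$ by a conditionally independent copy given $\theta$ shows that $E[\langle V,x_i\rangle s(\varepsilon_i)]=E\langle V,N_i\rangle$ for every bounded $V(\theta,O)$.

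Take $a=(\|\theta-\hat\theta\|^2+v)^{-1}$ and $V=-a(\theta-\hat\theta)$. By (5) and Cauchy–Schwarz,
$$(d-2)\,Ea\le(Ea)^{1/2}\Big(\frac{d^2}{R^2}+n^2f(0)^2\mu^2(1+C\mu)\Big)^{1/2}.$$
Jensen's inequality gives $E\|\hat\theta-\theta\|^2+v\ge1/Ea$. Letting $v\to0$ completes the proof. □
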